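# Finite Memory Learning When the Sample Size Is Known Only Roughly

Claude

*Autonomous unpublished manuscript*

A time-invariant $m$-state machine for testing two simple hypotheses has long-run error at least of order $\gamma^{-m/2}$, where $\gamma$ is the spread of the likelihood ratio. It can do better at a sample size fixed in advance. This paper asks how much of that advantage survives when the sample size is known only to within a factor $\kappa$. For every $\kappa\ge6$, once samples are plentiful, the minimal error is shown to have exact order $\kappa\gamma^{-m}\ln(1+\gamma^{m/2}/\kappa)$. Rough knowledge therefore doubles the error exponent, and it remains useful until the uncertainty is exponential in $m$. The order of the minimal error is also found for every broad prior distribution on the sample size. The lower bounds rest on a finite sample form of the Hellman–Cover inequality. For $\kappa$ near one, the largest possible gain in the worst-case exponent is a factor of order $1/(\kappa-1)$.

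## 1. INTRODUCTION

Suppose that $X_1,X_2,\ldots$ are drawn independently from $\mathscr P_0$ under hypothesis $H_0$ and from $\mathscr P_1$ under $H_1$. The prior probabilities $\pi_0,\pi_1$ are positive, and the two measures are mutually absolutely continuous. Write $a$ and $b$ for the essential infimum and supremum of $l=d\mathscr P_0/d\mathscr P_1$, and assume $0<a<1<b<\infty$.

An $m$-state machine starts in a fixed state $T_0$ and operates by

$$T_n=f(T_{n-1},X_n)\in S=\{1,\ldots,m\},\qquad d(T_n)\in\{H_0,H_1\}.\tag{1}$$

The function $f$ may be randomized, independently at each step, but may not depend on $n$. Let $P_n(e)$ be the probability that $d(T_n)$ is wrong, and put

$$\gamma=b/a,\qquad R=\gamma^m.$$

The least long-run error $P^*(m,\infty)$ is of order $R^{-1/2}$ (Hellman and Cover, 1970). Cover, Freedman, and Hellman (1976) noticed that a machine built for one particular sample size can do better at that size. They cautioned that the model is a poor one when the sample size is uncertain. For that situation they suggested charging a machine with its worst error at all later times, and under this charge the advantage disappears.

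Between these extremes lies the case of a designer who knows roughly how many observations there will be. We ask what such knowledge is worth. The answer is governed by the curves

$$e^{-\lambda n}+\lambda n/R,\qquad \lambda>0.\tag{2}$$

The first term is the chance of not yet having learned, and the second is the accumulated chance of a false alarm. A simple counter follows (2) to within a constant factor. On average over a wide range of $n$, no machine does substantially better than the best of these curves.

Section 3 defines the problem and states the main result. Section 4 compares the Markov chains induced by the two hypotheses over a finite time. Section 5 derives the lower bound, and Section 6 constructs the counter. In Section 7 these are combined to treat uniform and more general random sample sizes. Section 8 shows that some width in the range of sample sizes is necessary, and determines how much can be gained when the range is narrow.

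## 2. HISTORY

Hellman and Cover (1970) proved that the long-run error probabilities $r_0,r_1$ under the two hypotheses satisfy

$$r_0r_1\ge\gamma^{-(m-1)}(1-r_0)(1-r_1).\tag{3}$$

They approached this bound with a counter which moves only on extreme observations and seldom leaves its end states. For equal priors the result is $P^*(m,\infty)=1/(1+\gamma^{(m-1)/2})$. Time-varying rules obey no such bound (Cover, 1969). Flower and Hellman (1972) and Samaniego (1974) studied time-invariant rules with a fixed number of Bernoulli observations.

Cover, Freedman, and Hellman (1976, Section 3) compared three criteria: the error at time $N$, the mean error up to time $N$, and the worst error from time $N$ on. For a very asymmetric problem they gave a two-state machine, with one absorbing state, which beats $P^*(2,\infty)$ under the first criterion. They expected the first and third criteria to differ little for more symmetric problems. The machine of Section 6 combines their absorbing state with the Hellman–Cover counter. It shows that the two criteria differ by a factor exponential in $m$ for every problem of Section 1.

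Wilson (2014) studied a geometrically distributed sample size, for which the Hellman–Cover value reappears as the mean grows. The survey of Berg, Ordentlich, and Shayevitz (2023) adopts the third criterion, expressly to keep the machine ignorant of the horizon. Managoli and Prabhakaran (2026) extend the long-run theory to adversarial observations. Frazier and Yu (2007) allow general random deadlines, but impose no memory constraint. We know of no earlier determination of the finite memory error for a nongeometric random sample size.

Entrywise perturbation bounds for stationary distributions and related quantities are given by O'Cinneide (1993), Solan and Vieille (2003), and Thiede, Van Koten, and Weare (2015). Here we need bounds with a sharp cutoff in time. Three familiar devices are used to obtain them: changing one row at a time, as in Betz and Le Roux (2016); tree expansions, applied to finite memory by Leighton and Rivest (1986); and the decomposition of a walk into a path and loops (Lawler and Limic, 2010, Chapter 9).

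## 3. DEFINITION OF $P^*(m;N,M)$

If the sample size is equally likely to be any integer from $N\ge1$ to $M$, the least attainable error is

$$P^*(m;N,M)=\inf\frac1{M-N+1}\sum_{n=N}^MP_n(e),\tag{4}$$

the infimum being over all $m$-state machines. The choices $M=N$ and $N=1$ give the first two criteria of Section 2.

Throughout, $c$ and $C$ denote positive constants depending only on $a$, $b$, and $\pi_0$, unless more is stated.

THEOREM 1. *Let $\kappa=M/N\ge6$. For all $m$ and $N$,*

$$P^*(m;N,M)\ge c\,\frac{\kappa}{R}\ln\Big(1+\frac{R^{1/2}}{\kappa}\Big).\tag{5}$$

*There is an $N_0(m)$ such that, for all $N\ge N_0(m)$ and $\kappa\ge6$, the reverse inequality holds with $C$ in place of $c$. If $l$ takes the values $a$ and $b$ with positive probability, then $N_0(m)=O(m^3)$.*

*Remark.* The error is thus of order $m/R$ for fixed $\kappa$. It is of order $mR^{\theta-1}$ for $\kappa=R^\theta$ with $0<\theta<\frac12$, and of order $R^{-1/2}$ for $\kappa\ge R^{1/2}$. For a coin of bias $\frac34$ or $\frac14$, knowing the sample size to within a factor of ten lowers the error from order $3^{-m}$ to order $m9^{-m}$.

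The theorem is proved in Section 7. We now fix notation.

Let $Q_k$ be the transition matrix of the memory under $H_k$. The bounds on $l$ give, entry by entry,

$$aQ_1\le Q_0\le bQ_1.\tag{6}$$

For any matrix $Q$, write $Q(i,A)=\sum_{j\in A}Q(i,j)$. Let $S_k$ be the set of states which decide $H_k$, and put

$$r_0(n)=Q_0^n(T_0,S_1),\qquad r_1(n)=Q_1^n(T_0,S_0),\qquad r(n)=r_0(n)+r_1(n).$$

Since $\min(\pi_0,\pi_1)\,r(n)\le P_n(e)\le r(n)$, we may work with $r(n)$.

Let $G_k(n)=\sum_{0\le t<n}Q_k^t$. Thus $G_k(n;i,A)$ is the expected time spent in $A$ before time $n$, starting from $i$. Finally, let $\tau_A=\min\{t\ge0:T_t\in A\}$. A subscript on $\Pr$ identifies the chain, and a superscript gives the starting state when it is not $T_0$.

## 4. COMPARISON OF THE TWO CHAINS

Iterating (6) gives bounds which deteriorate exponentially in $n$. The two results of this section are uniform in $n$.

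LEMMA 1. *Let $Q$ and $\tilde Q$ be $m$ by $m$ stochastic matrices with the same zero entries. Suppose that within each row the ratios $\tilde Q(i,j)/Q(i,j)$ differ by at most a factor $g$. Then, for all $n$, $i$, and $B\subset S$,*

$$\Pr\nolimits^i_{\tilde Q}(\tau_B>n)\ge\big[\Pr\nolimits^i_Q(\tau_B>n)\big]^{g^m},\qquad \sum_{t<n}\tilde Q^t\le g^m\sum_{t<n}Q^t.\tag{7}$$

*Proof.* Fix $h:S\to[0,1]$. Let $s_n(i)=E^i_Q\prod_{t<n}h(T_t)$, and define $\tilde s_n$ likewise. It suffices to prove $\tilde s_n\ge s_n^{g^m}$. The first assertion then follows by taking $h$ to be the indicator of $S\setminus B$. The second follows by taking $h=1-\epsilon1_{\{j\}}$ and comparing first-order terms as $\epsilon\to0$.

Changing the rows one at a time, we need only prove $\tilde s_n\ge s_n^g$ when the matrices differ in a single row $u$. The ratios in that row lie in an interval $[a',b']$ with $a'<1<b'=ga'$. Define

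$$\Phi_n(x)=\max\{x^g,\ x\,s_n(u)^{g-1}\}.$$

This function is convex and vanishes at zero. Also $\Phi_{n+1}\le\Phi_n$, because $s_{n+1}\le s_n$. We show by induction that $\tilde s_n\ge\Phi_n(s_n)$. Both sides equal one when $n=0$.

For $i\ne u$, Jensen's inequality gives

$$\tilde s_{n+1}(i)\ge h(i)\sum_jQ(i,j)\Phi_n(s_n(j))\ge\Phi_n(s_{n+1}(i))\ge\Phi_{n+1}(s_{n+1}(i)).$$

For $i=u$ we must show that $\tilde s_{n+1}(u)\ge s_{n+1}(u)^g$, and we may assume $s_n(u)>0$. Start the chain at $u$. Let $\xi=s_n(T_1)/s_n(u)$ with probability $h(u)$, independently of $T_1$, and let $\xi=0$ otherwise. Then $z=E_Q\xi=s_{n+1}(u)/s_n(u)$ is at most one. By the induction hypothesis, it is enough to prove

$$E_{\tilde Q}\max(\xi,\xi^g)\ge z^g.\tag{8}$$

The left side is at least $a'z$. Since $\max(\xi,\xi^g)\ge1+g(\xi-1)^+-(1-\xi)^+$, it is also at least

$$1+b'E_Q(\xi-1)^+-b'E_Q(1-\xi)^+=1-b'(1-z).$$

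These two linear bounds agree with $z^g$ at $z=0$ and $z=1$, respectively. They meet at $z_0=1-(1-a')/(b'-a')$, where

$$z_0^{g-1}\le\exp[-(1-a')/a']\le a'.$$

By convexity, $z^g$ lies below the first bound on $[0,z_0]$ and below the second on $[z_0,1]$. This proves (8). Q.E.D.

By Lemma 1, either chain can imitate the other at a cost of at most $R$. The next theorem shows that even the product of the two costs is at most a constant times $R$.

THEOREM 2. *Let $\beta=\ln\min(b,1/a)$ and $c_0=\frac34e^{-4/\beta}$. For all states $i,j,i',j'$ and all $n\ge0$,*

$$\sum_{t+u\le n}Q_0^t(i,j)\,Q_1^u(i',j')\ \ge\ c_0\gamma^{-(m-1)}\sum_{t+u\le n}Q_1^t(i,j)\,Q_0^u(i',j').\tag{9}$$

*Remark.* Summing over $j\in S_1$ and $j'\in S_0$, with $i=i'=T_0$, gives a finite sample form of (3):

$$\sum_{t+u\le n}r_0(t)r_1(u)\ge c_0\gamma^{-(m-1)}\sum_{t+u\le n}[1-r_0(t)][1-r_1(u)].$$

*Proof.* For a stochastic matrix $Q$, let $Q[A]$ be the principal submatrix on $A\subset S$. Put $D^A(z)=\det(I-zQ[A])$ for $0<z<1$, with $D^\emptyset=1$. We use three standard facts.

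(a) By Cramer's rule,

$$\sum_tz^tQ^t(i,j)=\sum_\omega z^{|\omega|}Q(\omega)\,D^{S\setminus\omega}(z)/D^S(z).$$

Here $\omega$ runs over the self-avoiding paths from $i$ to $j$, $|\omega|$ is the number of steps, and $Q(\omega)$ is the product of their probabilities.

(b) $-\ln D^A(z)=\sum_{u\ge1}(z^u/u)\operatorname{tr}Q[A]^u$. The trace is the total weight of the closed walks of length $u$ within $A$.

(c) By the matrix-tree theorem, $\Delta^A(s)=\det((1+s)I-Q[A])$ is a homogeneous polynomial of degree $|A|$, with nonnegative coefficients, in $s$ and the off-diagonal entries of $Q$. If $z=1/(1+s)$, then $D^A(z)=z^{|A|}\Delta^A(s)$.

We expand both sides of (9) by (a) and compare them term by term. Fix a path $\omega$ from $i$ to $j$ and a path $\omega'$ from $i'$ to $j'$. Put $A=S\setminus\omega$, $B=S\setminus\omega'$, and $V=A\cap B$. With subscripts denoting the hypothesis, define

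$$F=\frac{D_0^VD_1^V}{D_0^BD_1^A},\qquad \tilde F=\frac{D_0^VD_1^V}{D_1^BD_0^A},\qquad H=\prod_{k=0,1}\frac{D_k^AD_k^B}{D_k^SD_k^V}.$$

By (b), the logarithms of these power series have nonnegative coefficients, and hence so do the series themselves. In the case of $H$, the closed walks counted are those contained in neither $A$ nor $B$.

The pair of paths contributes

$$z^{|\omega|+|\omega'|}Q_0(\omega)Q_1(\omega')HF\qquad\text{and}\qquad z^{|\omega|+|\omega'|}Q_1(\omega)Q_0(\omega')H\tilde F$$

to the two series whose partial sums of coefficients appear in (9). By (6),

$$Q_0(\omega)Q_1(\omega')\ge a^{m-1-|A|}\,b^{-(m-1-|B|)}\,Q_1(\omega)Q_0(\omega').$$

An inequality between all partial sums survives multiplication by a series with nonnegative coefficients. It therefore suffices to prove, for every $n$, that the coefficients of $F$ and $\tilde F$ satisfy

$$\sum_{t\le n}F_t\ge c_0\,a^{|A|}b^{-|B|}\sum_{t\le n}\tilde F_t.\tag{10}$$

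We first compare the values of the two series. Put

$$\phi_u=\operatorname{tr}Q_1[A]^u+\operatorname{tr}Q_0[B]^u,\qquad J=(1-z)\sum_{u\ge0}\phi_uz^u.$$

From (c) and (6),

$$\Delta_0^A(s)\ge a^{|A|}\Delta_1^A(s/a),\qquad \Delta_1^B(s)\ge b^{-|B|}\Delta_0^B(bs).$$

Again by (c), $\ln\Delta_1^A$ and $\ln\Delta_0^B$ are convex and nondecreasing in $\ln s$. Their derivatives with respect to $\ln s$ add up to $J$. Hence

$$F(z)\ge a^{|A|}b^{-|B|}e^{\beta J}\tilde F(z).\tag{11}$$

The factor $e^{\beta J}$ will pay for the passage from values to partial sums.

Let $\mu$ and $\sigma^2$ be the mean and variance of the distribution which gives $t$ the probability $F_tz^t/F(z)$. By (b), $\ln F=\sum k_uz^u/u$ with $0\le k_u\le\phi_u$. Therefore $\sigma^2=\sum uk_uz^u\le\sum u\phi_uz^u$.

Now $\sum\phi_uz^u$ is a sum of functions $U=1/(1-\psi)$, where each $\psi$ is the generating function of a possibly defective return time. Convexity gives $\psi'(z)\le(1-\psi(z))/(1-z)$, so that $U'\le U/(1-z)$. Thus $\sigma^2\le zJ/(1-z)^2$. Since $\ln(1/z)\le(1-z)/z^{1/2}$, we obtain

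$$\sigma\ln(1/z)\le J^{1/2}.\tag{12}$$

Inequality (10) is trivial for $n=0$, so let $n\ge1$. The quantity $\mu+2\sigma$ is continuous in $z$ and tends to zero with $z$. Suppose first that it equals $n$ for some $z$. By Chebyshev's inequality, $[n-4\sigma,n]$ then has probability at least $\frac34$. Using (11) and (12),

$$\sum_{t\le n}F_t\ge\tfrac34F(z)z^{4\sigma-n}\ge\tfrac34a^{|A|}b^{-|B|}\exp(\beta J-4J^{1/2})\,z^{-n}\tilde F(z).$$

This gives (10), because $\beta J-4J^{1/2}\ge-4/\beta$ and $z^{-n}\tilde F(z)\ge\sum_{t\le n}\tilde F_t$.

Otherwise $\mu+2\sigma<n$ for all $z$, and so $\sum_{t\le n}F_t\ge\frac34F(z)$ for all $z$. Then (10) follows from (11) on letting $z\to1$. Q.E.D.

## 5. A LOWER BOUND ON THE LEARNING CURVE

We now show that a machine which is eventually very accurate must learn slowly. The two parts of the theorem correspond to the two terms of (2).

THEOREM 3. *Let $K=\max(48,2/c_0)$. For every $m$-state machine and every integer $v\ge1$, there is a $\lambda>0$ such that*

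$$\frac1v\sum_{v\le n<6v}r(n)=\frac{\lambda v}{3KR}\tag{13}$$

*and*

$$\sum_{N\le n<6v}r(n)\ge\frac{e^{-\lambda N}}{K\lambda}\qquad\text{for all }0\le N\le v.\tag{14}$$

*Proof.* Let $\epsilon$ be the left side of (13) and $\Sigma$ the left side of (14). Put $L=KR\epsilon$ and $\lambda=3L/v$, so that (13) holds.

*Step 1. One chain imitates the other cheaply.* Let $\rho_0,\rho_1$ be the least numbers such that

$$G_1(2v)\le\rho_0G_0(4v),\qquad G_0(2v)\le\rho_1G_1(4v).$$

They are finite by (6), and comparison of row sums shows that each is at least $\frac12$. Applying Theorem 2, with $n=4v-1$, to nonzero entries at which equality holds gives $\rho_0\rho_1\le R/c_0$.

Let $U_k=\sum_{v\le t<2v}Q_k^t$. Each row of $U_1U_0$ sums to $v^2$. On the other hand,

$$U_1U_0(T_0,S_1)\le\rho_0\,[G_0(4v)U_0](T_0,S_1)\le\rho_0v\sum_{v\le n<6v}r_0(n),$$

$$U_1U_0(T_0,S_0)\le\rho_1\,[U_1G_1(4v)](T_0,S_0)\le\rho_1v\sum_{v\le n<6v}r_1(n).$$

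Adding these, we find $\epsilon\max(\rho_0,\rho_1)\ge1$. In particular, $\lambda>0$. The theorem is symmetric in the hypotheses, so we may assume $\rho_1\ge1/\epsilon$. Then

$$1\le2\rho_0\le L.\tag{15}$$

If $K\epsilon\ge1$, then $\Sigma\ge v\epsilon\ge v/(KL)$, and (14) holds. Assume henceforth that $K\epsilon<1$, so that $L=R^\theta$ with $0\le\theta<1$.

*Step 2. An intermediate chain.* Let $Q_*$ be the stochastic matrix whose rows are proportional to $Q_0(i,j)^{1-\theta}Q_1(i,j)^\theta$. Lemma 1 applies, in either order, to $Q_*$ and $Q_0$ with $g=\gamma^\theta$. It applies to $Q_*$ and $Q_1$ with $g=\gamma^{1-\theta}$. Thus

$$G_*(n)\le LG_0(n),\qquad G_*(n)\le\frac{G_1(n)}{K\epsilon},\qquad \Pr\nolimits_0^j(\tau_B>n)\ge\big[\Pr\nolimits_*^j(\tau_B>n)\big]^L.\tag{16}$$

Define

$$Z=\{i\in S_1:G_1(4v;i,S_0)\le4v\epsilon\}.$$

We saw that $[U_1G_1(4v)](T_0,S_0)\le v^2\epsilon$. Also $U_1(T_0,S_0)\le v\epsilon\le v/4$. Markov's inequality therefore gives $U_1(T_0,Z)\ge v/2$, and by (15),

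$$G_0(4v;T_0,Z)\ge v/L.\tag{17}$$

This proves (14) for $N=0$. From now on let $N\ge1$.

*Step 3. States in which learning can be delayed.* Define

$$B=\{j:G_*(2v;j,S_0)\ge v\},\qquad q(j)=\Pr\nolimits_*^j(\tau_B\le N),$$

$$Y=\{j\in S_1:q(j)\le N/(2v)\}.$$

Put $x=LN/v$. By (16), and since $1-y\ge e^{-2y}$ for $0\le y\le\frac12$,

$$G_0(2v;j,S_1)\ge v/L\quad(j\notin B),\qquad\Pr\nolimits_0^j(\tau_B>N)\ge e^{-x}\quad(j\in Y).\tag{18}$$

Start the chain $Q_*$ at a state $i\in Z$. By (16), $G_*(4v;i,S_0)\le4v/K$. The definition of $B$ then gives $\Pr_*^i(\tau_B\le2v)\le4/K$.

If $T_t\notin Y$, one of three things has happened: $T_t\in S_0$; or $\tau_B<t$; or $\tau_B\ge t$ and $q(T_t)>N/(2v)$. Summed over $t<v$, the probabilities of the first two events are each at most $4v/K$. Those of the third add up to at most

$$\frac{2v}N\sum_{t<v}\Pr\nolimits_*^i(t\le\tau_B\le t+N)\le\frac{2v}{N}(N+1)\frac4K\le\frac{16v}K.$$

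The total is at most $24v/K\le v/2$. Hence $G_*(v;i,Y)\ge v/2$, and

$$G_0(v;i,Y)\ge v/(2L)\qquad(i\in Z).\tag{19}$$

*Step 4. The errors under $H_0$.* Write $\Sigma=sv/L$ and $p_A=\Pr_0(\tau_A<N)$. If $A\subset S_1$, every visit to $A$ is an error under $H_0$, so

$$G_0(6v;T_0,A)\le Np_A+\Sigma=(xp_A+s)\,v/L.$$

For $A=Z$, (17) gives $1\le xp_Z+s$. For $A=Y$, (19) and the strong Markov property at $\tau_Z$ give $p_Z/2\le xp_Y+s$.

Finally, suppose that $\tau_Y<N$. By (18), with probability at least $e^{-x}$ the machine is outside $B$ at time $\tau_Y+N$. It then makes an expected number of at least $v/L$ errors in the next $2v$ instants, all of which lie in $[N,4v)$. Hence $s\ge p_Ye^{-x}$.

Combining the three inequalities,

$$1\le s(1+2x+2x^2e^x)\le se^{3x}.$$

Thus $\Sigma\ge(v/L)e^{-3x}=3e^{-\lambda N}/\lambda$. Q.E.D.

*Remark.* Multiplying (13) by (14), with $N=0$, eliminates $\lambda$. The mean error over $[0,6v)$ times the mean error over $[v,6v)$ is at least $c/R$. A machine can therefore fall far below the Hellman–Cover level late in the experiment only if its overall mean error is correspondingly far above that level.

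## 6. A MACHINE WHICH ATTAINS THE BOUND

Choose $a'<1<b'$ so that $\{l\le a'\}$ and $\{l\ge b'\}$ have positive probability and $g=b'/a'$ satisfies $g^m\ge R/2$. Let $p$ be the smaller of their probabilities under $H_0$, and put

$$\lambda_m=p/(16m^2).$$

If $l$ takes the values $a$ and $b$ with positive probability, $p$ may be chosen independent of $m$.

THEOREM 4. *For every $0<\lambda\le\lambda_m$ there is an $m$-state machine such that, for all $n$,*

$$r(n)\le4e^{-\lambda n}+72\gamma^3\min\{\lambda n/R,\ R^{-1/2}\}.\tag{20}$$

*Remark.* If the sample turns out to be far larger than expected, the error of this machine rises only to a constant multiple of $P^*(m,\infty)$.

*Proof.* For $m\le3$ the right side of (20) is at least 2, so let $m\ge4$.

Call an observation *up* if $l\ge b'$ and *down* if $l\le a'$. By ignoring some observations at random, arrange that each kind has probability exactly $p$ under $H_0$. Under $H_1$, down is then at least $g$ times as likely as up.

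Put $\delta=16m\lambda\le p/m$ and $\eta=\lambda R^{-1/2}$. The machine starts in state 1, and decides $H_0$ only in states $m-1$ and $m$. It keeps its state except for the following transitions:

$$\begin{aligned}
1&\to2&&\text{with probability }\delta,\\
i&\to i-1&&\text{on down, for }2\le i\le m-2,\\
i&\to i+1&&\text{on up, for }2\le i\le m-3,\\
m-2&\to m-1&&\text{on up, with probability }1/m,\\
m-1&\to m&&\text{with probability }\eta,\\
m&\to1&&\text{with probability }\eta.
\end{aligned}$$

Under $H_0$, until it reaches $m-1$, the machine is a birth and death chain. Its reversing weights are $w_1=p/\delta$ and $w_i=1$ for $2\le i\le m-2$. The mean passage time from $i$ to $i+1$ is $(w_1+\cdots+w_i)/(w_iQ_0(i,i+1))$. The denominator is $p$, except at $i=m-2$, where it is $p/m$. From any state, the mean time to reach $S_0$ is therefore at most

$$(p/\delta+m)(2m/p)\le4m/\delta=1/(4\lambda).$$

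Applying Markov's inequality to successive blocks of length $\lfloor1/\lambda\rfloor$ gives $\Pr_0(\tau_{S_0}>n)\le4e^{-\lambda n}$.

A transition $m\to1$ at a given time $t\le n$ has probability at most $\eta\min(1,\eta n)$, since a transition $m-1\to m$ must precede it. Decomposing according to the last such transition, if any,

$$r_0(n)\le4e^{-\lambda n}+\eta\min(1,\eta n)\sum_{t\ge0}4e^{-\lambda t}\le4e^{-\lambda n}+8\min\{\lambda n/R,R^{-1/2}\}.$$

Under $H_1$, let $h$ be the probability of reaching $m-1$ before 1, starting from 2. The gambler's ruin formula gives

$$h\le1/(mg^{m-3})\le2\gamma^3/(mR).$$

A stay in $S_0$ has mean length $2/\eta$. Decomposing according to the last departure from state 1,

$$r_1(n)\le\delta\sum_{t<n}\Pr\nolimits_1^2(T_t\in S_0,\ \tau_{\{1\}}>t)\le\delta h\min(n,2/\eta)\le64\gamma^3\min\{\lambda n/R,R^{-1/2}\}.$$

Adding the two bounds gives (20). Q.E.D.

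## 7. RANDOM SAMPLE SIZES

*Proof of Theorem 1.* Put $y=R^{1/2}/\kappa$. For $\lambda>0$ and $u=\lambda N$, let

$$\Lambda(u)=\frac{\lambda M}R+\frac{e^{-\lambda N}}{\lambda M}=\frac\kappa R\Big(u+\frac{y^2e^{-u}}u\Big).$$

Apply Theorem 3 with $v=\lfloor M/6\rfloor$, which is at least $\max(N,M/12)$. It shows that the mean error of any machine over $[N,M]$ is at least $c\Lambda(u)$ for some $u>0$. If $u\ge\ln(1+y)$, then (5) follows. If not, (5) follows from

$$\frac{y^2e^{-u}}u\ge\frac{y^2}{(1+y)\ln(1+y)}\ge\ln(1+y).$$

Conversely, the machine of Theorem 4 has mean error at most $C\Lambda(u)$. Take $u=2\ln(1+y)$. Since $y/(1+y)\le u/2$, we have $\Lambda(u)\le\frac54\kappa u/R$. This choice is permitted whenever

$$N\ge N_0(m)=2\ln(1+R^{1/2})/\lambda_m.$$

If $p$ is independent of $m$, then $N_0(m)=O(m^3)$. Q.E.D.

*Remark.* Suppose the mean in (4) is replaced by the maximum. The lower bound (5) remains valid. For $N\ge N_0(m)$, Theorem 4 with $\lambda=(\ln R)/N$ gives

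$$\max_{N\le n\le\kappa N}P_n(e)\le C\min\{\kappa m/R,\ R^{-1/2}\}\tag{21}$$

for all $\kappa\ge1$ simultaneously. The two bounds have the same order for $6\le\kappa\le R^\theta$ with $\theta<\frac12$ fixed, and for $\kappa\ge R^{1/2}$. In between they differ by at most a factor $O(m)$.

The same counter is optimal for many other priors. Let the sample size $\nu\ge1$ be independent of the hypothesis, the data, and the machine's randomization. Write $p_n=\Pr(\nu=n)$.

DEFINITION. The distribution of $\nu$ is *$\zeta$-broad*, where $\zeta>0$, if there is an integer $v\ge\zeta E\nu$ such that

$$p_n\ge\zeta/v\quad(v\le n<6v),\qquad p_n\ge\zeta p_{n'}\quad(n'\le n<6v).\tag{22}$$

THEOREM 5. *Let $\nu$ be $\zeta$-broad, and put*

$$\Psi=\inf_{\lambda>0}\{Ee^{-\lambda\nu}+\lambda E\nu/R\}.\tag{23}$$

*Every $m$-state machine has $EP_\nu(e)\ge c\Psi$, where $c$ now depends also on $\zeta$. If $E\nu\ge R/\lambda_m$, one of the machines of Theorem 4 has $EP_\nu(e)\le C\Psi$.*

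*Proof.* Since $\Psi\le1$, only values $\lambda\le R/E\nu$ matter in (23). The second assertion thus follows from (20).

For the first, take $\lambda$ from Theorem 3. The first condition in (22), together with (13), gives

$$Er(\nu)\ge\zeta^2\lambda E\nu/(3KR).$$

The same condition, together with (14) at $N=v$, gives

$$Er(\nu)\ge\frac{\zeta e^{-\lambda v}}{K\lambda v}\ge\frac\zeta Ke^{-2\lambda v}\ge\frac\zeta KE[e^{-2\lambda\nu};\nu>v].$$

Next write $\max_{n'\le\min(n,v)}p_{n'}=\sum_{N=1}^{\min(n,v)}\alpha_N$, where $\alpha_N\ge0$. For $N\ge1$ we have $e^{-\lambda N}/\lambda\ge\sum_{n\ge N}e^{-2\lambda n}$. The second condition in (22), together with (14), now gives

$$Er(\nu)\ge\zeta\sum_{N=1}^v\alpha_N\sum_{N\le n<6v}r(n)\ge\frac\zeta K\sum_{N=1}^v\alpha_N\sum_{n\ge N}e^{-2\lambda n}\ge\frac\zeta KE[e^{-2\lambda\nu};\nu\le v].$$

The average of the three bounds is at least a constant times the expression in (23) at $2\lambda$. Q.E.D.

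For example, let $\nu$ be the sum of $j$ independent geometric variables of large mean $\mu$. Then

$$p_n=\binom{n-1}{j-1}\mu^{-j}(1-1/\mu)^{n-j},$$

which is $\zeta$-broad with $v=\lceil\mu\rceil$ and $\zeta$ depending only on $j$. Also $Ee^{-\lambda\nu}=[1+\mu(e^\lambda-1)]^{-j}$. For fixed $j$, the minimal error is therefore of order

$$\gamma^{-mj/(j+1)}.$$

The Hellman–Cover exponent is the case $j=1$.

## 8. NARROW WINDOWS

It remains to ask whether the gain is always exactly a factor of two in the exponent. For fixed $\kappa>1$, let

$$W(m,\kappa)=\inf\max_{N\le n\le\kappa N}P_n(e),\qquad \Gamma(\kappa)=\limsup_{m\to\infty}\frac{\ln W(m,\kappa)}{\ln P^*(m,\infty)},$$

where the infimum is over all $N\ge1$ and all $m$-state machines. By (21), $\Gamma(\kappa)\ge2$.

THEOREM 6. (1) *If $\kappa>2$, then $\Gamma(\kappa)=2$.*

(2) *If $1<\kappa\le2$, then $\Gamma(\kappa)\le66/(\kappa-1)$.*

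(3) *If $1<\kappa\le2$, then $\Gamma(\kappa)\ge1/[320(\kappa-1)]$ whenever $\gamma$ is sufficiently close to one, depending on $\kappa$.*

*Proof.* For (1), put $w=\lfloor\kappa N/2\rfloor+1$ and $U_k=\sum_{N\le t<w}Q_k^t$. By Lemma 1, $U_1\le RG_0(w)$ and $U_0\le RG_1(w)$. Estimating $U_1U_0$ as in Step 1 of Theorem 3, we obtain

$$(w-N)^2\le2Rw(w-N)\max_{N\le n\le\kappa N}r(n).$$

The maximum is therefore at least $(1-2/\kappa)/(2R)$.

For (2), put $k=\lceil10/(\kappa-1)\rceil$. If $N<k^2$, then (6) gives $r(N)\ge a^{k^2}$. Let $N\ge k^2$, and put $u=\lceil N/k^2\rceil$ and $w=ku\le2N/k$.

We lead both chains through a common sequence of states, starting at $T_0$, and keep a separate clock $t_0$ or $t_1$ for each. Suppose that the current state is $i$ and that $t_0\le t_1$; the other case is symmetric. Some state $j$ satisfies

$$\sum_{w-u\le t<w}Q_0^t(i,j)\ge u/m.$$

Hence $Q_0^t(i,j)\ge1/m$ for some $t\in[w-u,w)$. By Lemma 1, $Q_1^{t'}(i,j)\ge1/(kmR)$ for some $t'\in[0,w)$. Move to $j$, adding $t$ to $t_0$ and $t'$ to $t_1$.

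After $s$ such moves,

$$|t_0-t_1|\le w+su,\qquad t_0+t_1\ge s(k-1)u.$$

Since $k\ge10$, both clocks reach $N$ within $3k$ moves. When this first happens, both are less than $N+5w\le\kappa N$. The decision in the common state is wrong under one of the hypotheses. Thus $r(n)\ge(kmR)^{-3k}$ for some $n$ in the window, and $\Gamma(\kappa)\le6k\le66/(\kappa-1)$.

For (3), put $k=\lfloor1/(10(\kappa-1))\rfloor$. If $k=0$, the assertion follows from $\Gamma\ge2$. Otherwise it suffices to show that $\Gamma(\kappa)\ge k/16$.

Let $q=\lfloor m/(4k)\rfloor$, $\ell=2kq$, and $h=\lfloor m/4\rfloor$. The machine has timing states $0,\ldots,\ell-1$ and starts at 0. From each timing state it advances with probability $\delta$, regardless of the data. It decides $H_1$ in timing states below $\ell/2$, and $H_0$ elsewhere.

On leaving state $\ell-1$ it performs a test, using $2h-1$ further states. The test is a walk from 0 to $\pm h$, driven by the up and down observations of Section 6, with each down step accepted with probability $g^{-1/2}$. The verdict is $H_0$ at $+h$ and $H_1$ at $-h$. It is wrong with probability at most $g^{-h/2}$. The machine then returns to timing state $q$ after verdict $H_0$, and to timing state 0 after verdict $H_1$.

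Choose $\delta N=(k+\frac3{16})\ell$. Throughout the window,

$$(k+\tfrac3{16})\ell\le\delta n\le(k+\tfrac5{16})\ell.$$

Let the advances be driven by independent ticks of probability $\delta$. A test has finite mean duration and begins at a given time with probability at most $\delta$. For fixed $m$, the probability that a test is in progress at time $n$, or at some earlier tick, is therefore $O(\delta)$, uniformly over the window.

Let $x$ be the number of ticks by time $n$. By Chernoff's bound,

$$(k+\tfrac18)\ell<x<(k+\tfrac38)\ell$$

except with probability at most $2\exp[-\ell/(1536k)]$. Outside these exceptional events, exactly $k$ tests have been made. If $y$ of them gave verdict $H_0$, the machine is in timing state $x-k\ell+qy$. Its decision is then correct unless more than $k/4$ of the verdicts were wrong. Letting $N\to\infty$,

$$W(m,\kappa)\le2\exp[-\ell/(1536k)]+2^kg^{-hk/8}.$$

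As $m\to\infty$, we have $\ell\sim m/2$, $h\sim m/4$, and $g\to\gamma$. If $\gamma$ is close enough to one, the second term dominates, and $\Gamma(\kappa)\ge k/16$. Q.E.D.

## 9. SUMMARY

The advantage which a time-invariant machine draws from the sample size does not depend on knowing that size exactly. Knowledge to within any fixed factor greater than two exactly doubles the Hellman–Cover exponent, for symmetric and asymmetric problems alike. For windows of ratio at least six, and for all broad priors, the minimal large-sample error has been found to within a constant factor. It is attained by a counter which also stays within a constant factor of the long-run optimum if the experiment runs longer than planned.

For narrower windows, the gain in the exponent is at most of order $1/(\kappa-1)$, and this order is reached when the observations are weak. We have not determined the best constants, the least $\kappa$ beyond which the gain is always two, or whether Theorem 2 holds with $c_0=1$.
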